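# The Empirical Histogram for Sums That Share Their Summands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Form $k$ sums, each with $n$ terms, from one pool of independent, identically distributed integer variables with span 1 and finite variance. The sums may overlap in any pattern, provided no two share more than a fixed fraction $1-\delta$ of their terms. Suppose $n\to\infty$ and $k/(\sqrt n\log n)\to\infty$. We prove that the empirical histogram converges uniformly to the normal curve, in probability, if and only if the average overlap is $o(n)$. The growth condition on $k$ is the one needed for independent sums. The result follows from a finite-sample bound on the maximum difference between the empirical and probability histograms.

## 1. Introduction.

Data are often expected to follow the normal curve because each observation is a sum of many small effects. But effects are usually shared: relatives have genes in common, and classmates have teachers in common. This paper asks how much sharing the explanation can tolerate, when the histogram is required to follow the curve bar by bar.

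Let $X_1,X_2,\ldots$ be independent, identically distributed and integer-valued, with mean $\mu$ and variance $\sigma^2$. Assume

$$0<\sigma^2<\infty,\quad\text{and the differences of the possible values of }X_1\text{ have g.c.d. }1. \tag{1.1}$$

A *design* is any list $I_1,\ldots,I_k$ of sets of $n\ge2$ positive integers. Put

$$S_i=\sum_{t\in I_i}X_t,\qquad N_j=\#\{i:S_i=j\},\qquad p_j=P(S_1=j). \tag{1.2}$$

After rescaling, the maximum difference between the empirical and probability histograms is

$$\Delta=\frac{\sqrt n}{k}\max_j|N_j-kp_j|. \tag{1.3}$$

By the local central limit theorem, the rescaled empirical histogram approaches the normal curve uniformly exactly when $\Delta\to0$.

Disjoint sets give independent sums. In that case, assuming a third moment, Freedman (1977) showed that $\Delta\to0$ in probability if $k/(\sqrt n\log n)\to\infty$, but not if $k=O(\sqrt n\log n)$. For $k/(\sqrt n\log^3n)\to\infty$, Diaconis and Freedman (1980) found the limit law of $\max_j(N_j-kp_j)$. On the scale of (1.3), its order is $(\sqrt n\log n/k)^{1/2}$. Both papers work with multinomial counts.

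For a general design, we use two summaries of the pairwise overlaps. The first is the average correlation,

$$\rho=\frac1{k^2n}\sum_{i,i'}|I_i\cap I_{i'}|. \tag{1.4}$$

The second counts near-duplicates. Fix $0<\delta<1$, and let

$$D=\max_i\#\{i':|I_i\cap I_{i'}|>(1-\delta)n\}. \tag{1.5}$$

Call the design *separated* if $D=1$. For $\delta=0.01$, this says only that no two sums share more than 99% of their terms. Finally, let

$$\theta=D\sqrt n\,(\log n)/k. \tag{1.6}$$

**(1.7) Theorem.** *Assume (1.1), and let $0<\epsilon<\frac12$. There are positive constants $C$ and $c$, depending only on $\delta$, $\epsilon$ and the law of $X_1$, such that every design with $\theta\le1$ satisfies*

(a) $\quad E\Delta\le C\big(\sqrt\rho+\theta^{1/2-\epsilon}+n^{-c}\big)$;

(b) $\quad\displaystyle E\max_{|j-j'|\le\eta\sqrt n}\frac{\sqrt n}k|N_j-N_{j'}|\le C\big(\eta+\theta^{1/2-\epsilon}+n^{-c}\big)$ *for every* $\eta>0$.

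Part (b) does not involve $\rho$. When $\theta$ is small and $n$ is large, shared summands can change the overall shape of the histogram, but they cannot make it rough.

**(1.8) Corollary.** *Assume (1.1). Take any sequence of designs with $n\to\infty$ and $\theta\to0$, for a fixed $\delta$. Then $\Delta\to0$ in probability if and only if $\rho\to0$. In particular, this applies to all separated designs with $k/(\sqrt n\log n)\to\infty$.*

**(1.9) Corollary.** *Assume (1.1). Every design satisfies*
$$E\max_jN_j\le C\,(k/\sqrt n+D\log n),$$
*where $C$ depends only on $\delta$ and the law of $X_1$.*

There is no mixing or stationarity condition, and the covariance matrix of the sums may be singular. In example (5.2), its rank is of smaller order than the number of sums in one central cell. Although the hypotheses concern only pairs, the conclusion does not follow from the pairwise distributions. For pairwise independent variables with the same marginals, it can fail when $k$ is of order $n$: see (5.3).

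Several lines of earlier work are related. Weak convergence under conditions like $\rho\to0$ is known from the theory of random projections; see Diaconis and Freedman (1984), Meckes (2009), and Dümbgen and Del Conte-Zerial (2013). Those results do not resolve individual cells. Proposition (5.4) gives a cell-by-cell version for binary data.

Poisson limits in a single window are known for number partitioning and for spin glasses; see Bovier and Kurkova (2006) and Borgs et al. (2009). Controlling all cells at once calls for large-deviation estimates.

The closest uniform results we know come from hashing. Pătraşcu and Thorup (2012) prove Chernoff bounds when each key is hashed to a sum of a bounded number of table entries. Jaber, Kumar and Zuckerman (2025) prove the optimal order of the maximum load for random linear maps over $\mathbb F_2$. In both, each summand is already uniform on the group of cells. Here a summand typically moves a sum by only a few cells, and the number of summands grows.

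Section 2 explains the idea. Section 3 shows that a typical set of $c\log n$ sums from a separated design determines few other sums, and does so in a simple way. Section 4 proves the theorem and its corollaries. Section 5 discusses the assumptions.

The exponent $\frac12$ in (1.7a) cannot be exceeded, and the condition $\theta\to0$ cannot be weakened over the class of all designs: see (5.1). We do not know whether $\epsilon$ and the term $n^{-c}$ can be removed. No limit law for $\Delta$ is claimed, and the constants from the proof are very large.

## 2. A Heuristic Argument.

Nothing in this section is used in the proofs. Take a separated design, and put $\lambda=k/\sqrt n$. A variance calculation controls averages of the $N_j$ over $n^{0.3}$ cells. It remains to compare two nearby counts $N_y$ and $N_{y'}$, with error probability a large negative power of $n$.

For independent sums, the $r$-th moment of $N_y-N_{y'}$ is about $(r\lambda)^{r/2}$, and moments of order up to $\log n$ are enough. This is the usual route to tail bounds under limited independence; see Schmidt, Siegel and Srinivasan (1995). Expand the moment as a sum over sequences of $r$ indices. Suppose one of the sums in a sequence has a smooth conditional distribution, given the others. It is then as likely to equal $y$ as $y'$, and the term cancels.

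Linear relations among the sums prevent this cancellation. For instance, let $S_{ab}=Y_a+Y'_b$, with $a\le2$ and $b\le k/2$, where the $Y$'s and $Y'$'s are independent sums of $n/2$ terms. With probability of order $n^{-1/2}$, we have $Y_1=Y_2$, and all the sums fall in pairs. That is harmless, since it only doubles a variance. The danger is that $r$ sums might determine exponentially many others. There can also be approximate relations, and relations modulo an integer.

Proposition (3.9) says that the example is essentially the worst thing that happens with polynomial probability. In a typical set of sums without relations, there is a core of bounded size. Any further sum determined by the set is determined by the core and *one* other member. So the sums behave like independent clumps of bounded size.

## 3. Counting Linear Relations.

Write $L=\log n$, and let $\|x\|$ be the distance from $x$ to the nearest integer. Call the indices $i$ *rows* and the indices $t$ *columns*. For a real vector $\xi$ indexed by a set of rows, put
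$$\xi(t)=\sum_i\xi_i1_{I_i}(t).$$

Until the end of the proof of (4.5), the design is separated and has at most $K$ rows, where $\sqrt n\le K\le n$. A *tuple* is an ordered list of distinct rows.

Fix a number $A\ge1$, to be chosen in section 4. Constants may depend on $A$, $\delta$ and the law of $X_1$, and $n$ is assumed large in terms of them. The constant $c_0\le\frac12$ is so small that each of the finitely many factors $C^u$ below is at most $n^{0.01}$ for $u\le c_0L+1$. None of these bases $C$ depends on $c_0$.

The first lemma is of the same kind as the bounds for additive equations in the cube due to Kane and Tao (2017) and de Dios Pont et al. (2023). We prove the form needed here.

**(3.1) Lemma.** *For each vector $a=(a_1,\ldots,a_h)$ of nonzero reals, there is a $\gamma(a)\le h$ with the following property. Given at most $K$ distinct finite sets $J_1,J_2,\ldots$ and a function $v$, the equation $\sum_la_l1_{J_{i_l}}=v$ has at most $K^{h-\gamma(a)}$ solutions $(i_1,\ldots,i_h)$. Moreover:*

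(a) *$\gamma(1,\ldots,1)\to\infty$ as $h\to\infty$;*

(b) *$\gamma(a)>1$ if $h=3$.*

*Proof.* Let $H$ denote entropy. For a random $Y\in\{0,1\}^h$, put $\Sigma=\sum_lH(Y_l)$ and $T=\Sigma-H(Y)$. Let $\gamma(a)$ be the infimum of $hT/\Sigma$ over nonconstant $Y$ for which $a\cdot Y$ is constant. If there is no such $Y$, put $\gamma(a)=h$.

Choose a solution uniformly at random, and let $Y^t=(1_{J_{i_l}}(t))_{l\le h}$. Apply the definition of $\gamma$ conditionally, and then drop part of the conditioning:
$$H(Y^t\mid Y^1,\ldots,Y^{t-1})\le\Big(1-\frac\gamma h\Big)\sum_lH(Y_l^t\mid Y_l^1,\ldots,Y_l^{t-1}).$$
Summing over $t$ bounds the logarithm of the number of solutions by $(h-\gamma)\log K$.

Now take any $Y$ as in the definition of $\gamma$. Let $y_l^*$ be a most likely value of $Y_l$, let $d$ be Hamming distance from $y^*$, and put $\alpha=Ed(Y)$. By concavity,

$$\Sigma\le\alpha\log(eh/\alpha). \tag{3.2}$$

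Let $Y'$ have independent coordinates, with the same marginals as $Y$. Then $T$ is the relative entropy of $Y$ with respect to $Y'$. Let $\mathcal A$ be the level set of $a\cdot y$ which carries $Y$. Jensen's inequality gives, for $z\ge1$,
$$T\ge\alpha\log z-\log E\{z^{d(Y')};\,Y'\in\mathcal A\}.$$
If $\alpha<1$, then $y^*\in\mathcal A$, so $d\ne1$ on $\mathcal A$. Also $P\{d(Y')=j\}\le\alpha^j/j!$. With $z=\alpha^{-1/2}$, the expectation is at most $1+\alpha$. Hence

$$T\ge\tfrac12\alpha\log(1/\alpha)-\alpha\qquad\text{for }\alpha<1. \tag{3.3}$$

Claim (a). If $\alpha\le e^{-4}$, then (3.2) and (3.3) give $hT/\Sigma\ge h/(4+\log eh)$. Otherwise, take $z=1$. Fourier inversion for $\sum Y'_l$ gives
$$T\ge g(\alpha)=-\log\int_0^1\exp(-\alpha\sin^2\pi x)\,dx.$$
The function $g$ is positive and increases to infinity. If $e^{-4}<\alpha\le\sqrt h$, then (3.2) gives $hT/\Sigma\ge g(e^{-4})\sqrt h/\log(e\sqrt h)$. If $\alpha>\sqrt h$, then $hT/\Sigma\ge g(\sqrt h)$. All three lower bounds tend to infinity.

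Claim (b). By (3.2) and (3.3), $3T/\Sigma\ge1.4$ when $\alpha$ is below some $\alpha_0>0$. The admissible laws with $\alpha\ge\alpha_0$ form a compact set, so it suffices to show $3T>\Sigma$ for each of them.

Any two coordinates determine the third. So $H(Y)\le H(Y_l)+H(Y_{l'})$ for each pair, and $3T\ge\Sigma$. Equality would make the coordinates pairwise independent. Then $\operatorname{Var}(a\cdot Y)=\sum a_l^2\operatorname{Var}Y_l>0$, a contradiction. □

The next lemma lets us ignore a few columns, even if they vary from one solution to another.

**(3.4) Lemma.** *Suppose each member of a finite family has an exceptional set of at most $n^{0.99}$ columns. There is a finite set $P$ of columns such that the sets $I_i\cap P$ are distinct, and $P$ misses the exceptional sets of at least half the members.*

*Proof.* Put each column of $\bigcup I_i$ into $P$ independently, with probability $n^{-0.995}$. Two of the sets $I_i\cap P$ coincide with probability at most $n^2\exp(-\delta n^{0.005})$. A given exceptional set is hit with probability at most $n^{-0.005}$. Average over the members. □

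Odlyzko (1988) used the fact that a $u$-dimensional subspace contains at most $2^u$ vertices of the cube. We need an approximate version on the torus.

**(3.5) Lemma.** *Let $V$ be a set of at most $u$ rows, where $u\ge1$, and let $P$ be a finite set of columns. Let $Q$ be a positive integer, and $\mathcal B\subset Q^{-1}\mathbb Z/\mathbb Z$. Consider the vectors $v\in\mathcal B^P$ for which some $\xi\in\mathbb R^V$ satisfies*
$$\|v_t-\xi(t)\|<1/(4u^2Q)\quad\text{for all }t\in P.$$
*There are at most $|\mathcal B|^{2u|\mathcal B|^2}$ of them.*

*Proof.* Let $G$ be the group these vectors generate. Take any $T\subset P$ with $|T|=2u$. We use the pigeonhole argument of Siegel's lemma. There are $(2u+1)^{2u}$ vectors $z\in\{0,\ldots,2u\}^T$. The list $(\sum_{t\in T\cap I_i}z_t)_{i\in V}$ takes at most $(4u^2+1)^u$ values, which is fewer.

Subtract two vectors with the same list, and divide by the g.c.d. This gives an integer vector $z$ with g.c.d. 1 and $\sum|z_t|\le4u^2$, such that $\sum_Tz_t\xi(t)=0$ for every $\xi\in\mathbb R^V$. Each generator $v$ therefore has $\|\sum_Tz_tv_t\|<1/Q$, which forces $\sum_Tz_tv_t=0$ modulo 1. This equation then holds throughout $G$.

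For a prime $\ell$, let $G[\ell]=\{v\in G:\ell v=0\}$, a vector space over $\mathbb F_\ell$. Since $z$ is nonzero modulo $\ell$, the restriction of $G[\ell]$ to $T$ is not all of $(\ell^{-1}\mathbb Z/\mathbb Z)^T$. As $T$ was arbitrary, $\dim G[\ell]<2u$.

So restriction to some set $T_\ell$ of fewer than $2u$ columns is one-to-one on $G[\ell]$. It is then one-to-one on the $\ell$-primary part of $G$, because a nonzero kernel would contain an element of order $\ell$.

For each pair of distinct elements of $\mathcal B$, choose a prime at which their primary components differ. Let $T^*$ be the union of the corresponding sets $T_\ell$, so $|T^*|\le2u|\mathcal B|^2$. If two of our vectors agree on $T^*$, their components at all the chosen primes agree on $P$. Hence the vectors are equal. □

Using (3.1a), fix $h$ with $\gamma(1,\ldots,1)\ge4A+10$. Put
$$q=(16h^2)!,\qquad s=24h^3.$$

**(3.6) Definition.** A set $U$ of rows is *resonant* if there is a $\xi\in\mathbb R^U$ such that

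- $\|q\xi_i\|\ge n^{-0.4}$ for at least $s$ rows $i$, and
- $\|\xi(t)\|\le n^{-0.45}$ for all but at most $n^{0.99}$ columns $t$.

**(3.7) Lemma.** *For $u\le c_0L+1$, at most $K^un^{-2A-3}$ tuples of length $u$ are resonant.*

*Proof.* We first put $\xi$ into a standard form. Let $J$ be the arc $[\frac1{2h},\frac1{2h}+\frac1{8h^2}]$, and suppose $\|qx\|\ge n^{-0.4}$. By Dirichlet's theorem, some $d\le16h^2$ has $\|dx\|\le|J|/2$. Since $d$ divides $q$, also $\|dx\|\ge n^{-0.4}/q$.

Let $b\le n^{0.41}$ run through a residue class modulo $d$. Then $bx$ travels around the circle at least $cn^{0.01}$ times, in equal steps of length at most $|J|/2$. So $bx\in J$ modulo 1 for a fraction at least $|J|/3$ of the positive integers $b\le n^{0.41}$.

Now take a resonant tuple. Since $s|J|/3=h$, some multiple $b\xi$ has at least $h$ coordinates in $J$, modulo 1. Replace $\xi$ by this multiple, reduced modulo 1. We then have rows $i_1,\ldots,i_h$ with $\xi_{i_l}\in J$, and $\|\xi(t)\|\le n^{-0.04}$ off the exceptional set. By simultaneous Dirichlet approximation, there are integers $1\le Q\le\lceil L^3\rceil^h$ and $b_1,\ldots,b_h$ with
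$$|\xi_{i_l}-b_l/Q|\le1/(QL^3).$$

Fix $Q$, the $b_l$, and the positions of $i_1,\ldots,i_h$ in the tuple. There are $L^{O(1)}$ ways to do this. Fix the other entries too, in at most $K^{u-h}$ ways, and call their set $V$. Apply (3.4) to the family of $(i_1,\ldots,i_h)$ that can now occur.

For at least half of this family, the vector
$$v_t=\sum_l(b_l/Q)1_{I_{i_l}}(t)\pmod 1,\qquad t\in P,$$
is within $h/(QL^3)+n^{-0.04}$, at every $t\in P$, of a real combination of the rows in $V$. That distance is less than $1/(4u^2Q)$. The entries of $v$ lie in a fixed set of at most $2^h$ points. By (3.5), there are at most $C^u$ possibilities for $v$.

If exactly $j$ of the $h$ rows contain $t$, then $\|v_t-j/(2h)\|<1/(4h)$. So $v$ determines $\sum_l1_{I_{i_l}}$ on $P$. By (3.1), each $v$ comes from at most $K^{h-4A-10}$ choices of rows. The total is at most $L^{O(1)}C^uK^{u-4A-10}$, and $K\ge\sqrt n$. □

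**(3.8) Definition.** A *short relation* is a nonzero integer vector $a$, with at most $s$ nonzero entries, each at most $s!$ in absolute value, such that $a(t)=0$ for all but at most $n^{0.95}$ columns.

A set $U$ of rows is *regular* if it is not resonant and supports no short relation. Its *closure* $\bar U$ consists of $U$ and all rows $i$ for which $U\cup\{i\}$ is not regular.

Subsets of regular sets are regular, and so are single rows. If at most $s$ rows become linearly dependent when at most $n^{0.95}$ columns are deleted, then they support a short relation, by Cramer's rule.

Given a constant $m$, call a regular set $U$ *good* if it has a subset $F$, the *core*, such that $|F|\le m$ and the following holds. Every $i\in\bar U\setminus U$ has a nonzero coefficient in a short relation supported on $F\cup\{i,i^*\}$, for some $i^*\in U$.

**(3.9) Proposition.** *There are constants $m$ and $M$ such that:*

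(a) *for $u\le c_0L$, at most $K^un^{-2A}$ tuples of length $u$ are regular but not good;*

(b) *every good set satisfies $|\bar U|\le M|U|$.*

*Proof.* Claim (a). By (3.7), at most $K^{u+1}n^{-2A-3}\le K^un^{-2A-2}$ tuples can be made resonant by adding one row. Let $U$ be any other regular tuple. For each $i\in\bar U\setminus U$, choose a short relation supported on $U\cup\{i\}$. Its coefficient at $i$ is nonzero, because $U$ is regular.

Start with $F$ empty. As long as one of these relations involves at least two rows of $U\setminus F$, add to $F$ all the rows of $U$ that it involves. Let $g$ be a constant to be chosen, and put $m=gs$. If the process stops within $g$ steps, $U$ is good.

We count the tuples for which it runs at least $g$ steps. Record the coefficients of the first $g$ relations, and the positions they involve in the tuple. There are $L^{O(1)}$ possible records. Now choose the entries in the order in which they enter $F$.

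At each step, first choose all the new entries but two. The remaining two, say $i'$ and $i''$, and the outside row $i$ satisfy
$$a_11_{I_{i'}}+a_21_{I_{i''}}+a_31_{I_i}=v$$
off at most $n^{0.95}$ columns. Here $v$ and the nonzero integers $a_l$ are already known. Let $\gamma_0$ be the least value of $\gamma(a_1,a_2,a_3)$ over the finitely many possible coefficients. By (3.1b), $\gamma_0>1$. By (3.4) and (3.1), there are at most $2K^{3-\gamma_0}$ such triples, and hence at most that many pairs $(i',i'')$.

So there are at most $L^{O(1)}K^{u-g(\gamma_0-1)}$ tuples in all. Choose $g$ with $g(\gamma_0-1)\ge4A+2$.

Claim (b). There are $|U|$ choices for $i^*$, and boundedly many for the coefficients of the relation. Two rows $i$ with the same choices would differ in at most $2n^{0.95}$ columns. By separation, they coincide. □

## 4. Proof of theorem (1.7).

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $\varphi(x)=Ee(xX_1)$. By (1.1), there is a $\kappa\in(0,\frac12]$ with
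$$|\varphi(x)|\le\psi(x)=1-\kappa\sin^2\pi x.$$
Put $\mathcal E(\xi)=\sum_t\|\xi(t)\|^2$. Then

$$\Big|Ee\Big(\sum_i\xi_iS_i\Big)\Big|\le\prod_t\psi(\xi(t))\le\exp\{-4\kappa\mathcal E(\xi)\}. \tag{4.1}$$

For a set $U$ of rows, let

$$\Gamma(U)=\int_{[0,1]^U}\prod_t\psi(\xi(t))\,d\xi. \tag{4.2}$$

By Fourier inversion, $\Gamma(U)$ bounds the probability that $(S_i)_{i\in U}$ takes any given value. Also, $\psi$ is the characteristic function of a variable with values $0,\pm1$. With such summands, $\Gamma(U)$ is the probability that all the sums in $U$ vanish. So $\Gamma(U)$ decreases as $U$ grows. This comparison is in the manner of Halász (1977).

**(4.3) Lemma.** *There is a constant integer $q_1$ with this property. If $U$ is regular, $|U|\le L$, and $\xi\in\mathbb R^U$ has $\mathcal E(\xi)\le L^3$, then $\|q_1\xi_i\|<n^{-0.39}$ for all $i\in U$.*

*Proof.* We have $\|\xi(t)\|\le n^{-0.45}$ off at most $L^3n^{0.9}$ columns. Since $U$ is not resonant, the set $V=\{i:\|q\xi_i\|\ge n^{-0.4}\}$ has fewer than $s$ rows. Off the exceptional columns,
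$$\Big\|\sum_{i\in V}q\xi_i1_{I_i}(t)\Big\|\le CLn^{-0.4}.$$
There is no short relation on $V$. So if $V$ is nonempty, the remaining columns contain a nonsingular $|V|\times|V|$ minor. Its determinant $d$ satisfies $1\le|d|\le s!$. Multiplying by the adjugate gives $\|dq\xi_i\|\le CLn^{-0.4}$ for $i\in V$. Take $q_1=q\cdot(s!)!$. □

**(4.4) Lemma.** *Put $\lambda=K/\sqrt n$. For $u\le c_0L$,*
$$\sum_{\substack{|U|=u\\U\text{ regular}}}\Gamma(U)\le\frac{(C\lambda)^u}{u!},\qquad\sum_{\substack{|U|=u\\U\text{ regular, not good}}}\Gamma(U)\le n^{-A}\frac{(C\lambda)^u}{u!}.$$

*Proof.* Let $x_i=1_{I_i}/\sqrt n$, a unit vector. For a regular tuple $U=(i_1,\ldots,i_u)$, let $d_l$ be the distance from $x_{i_l}$ to the span of its predecessors.

We first show $d_l^2\ge n^{-0.22}$. Let $z\in\mathbb R^U$ have $\max|z_i|\ge1$, and put $\xi=n^{-0.39}z/(q_1\max|z_i|)$. This $\xi$ violates the conclusion of (4.3). Hence
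$$1\le\mathcal E(\xi)\le n^{0.22}\Big|\sum z_ix_i\Big|^2,$$
as required.

Next we bound $\Gamma(U)$. The region $\mathcal E(\xi)>L^3$ contributes at most $\exp(-4\kappa L^3)$. On the rest, use (4.3) and $\mathcal E(q_1\xi)\le q_1^2\mathcal E(\xi)$. Multiplication by $q_1$ preserves Haar measure on the torus. If all $|z_i|<n^{-0.39}$, then $\mathcal E(z)=n|\sum z_ix_i|^2$. So this part is at most
$$\int_{\mathbb R^U}\exp\Big\{-4\kappa q_1^{-2}n\Big|\sum z_ix_i\Big|^2\Big\}dz.$$
Evaluate the Gaussian integral. Since $d_l\le1$ and $u\le L$, the first contribution can be absorbed, giving
$$\Gamma(U)^2\le(C/n)^u\prod_ld_l^{-2}.$$

The $x_i$ are at least $\sqrt{2\delta}$ apart. Consider those within $\sqrt\delta/4$ of a given subspace of dimension at most $u$. Their projections lie in its unit ball and are at least $\sqrt\delta/2$ apart. By comparing volumes, there are at most $(1+4/\sqrt\delta)^u\le n^{0.01}$ of them. So, given $i_1,\ldots,i_{l-1}$, the sum of $d_l^{-2}$ over regular extensions is at most
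$$16K/\delta+n^{0.23}\le CK.$$
Hence the sum of $\Gamma(U)^2$ over regular tuples is at most $(CK/n)^u$. Apply the Cauchy–Schwarz inequality, using (3.9a) for the second assertion, and divide by $u!$. □

Here is the main estimate.

**(4.5) Proposition.** *Let $B=20/\epsilon$ and $A=8B$. There are constants $C$ and $c_1>0$ such that the following holds for large $n$. Suppose $1\le\Lambda\le n^{c_1}$, and the design is separated, with at most $K=\Lambda\sqrt n\,L$ rows. Suppose $y-y'=qv$ for an integer $v$ with $1\le|v|\le n^{0.3}$. Then*
$$P\{|N_y-N_{y'}|>C\Lambda^{1/2+\epsilon}L\}\le2n^{-6}.$$

*Proof.* At the cost of changing $C$, we may assume $\Lambda\ge\max\{2M,\exp(2B/c_0)\}$. Let $r$ be the largest even integer not exceeding $BL/\log\Lambda$. Put $\beta=\lambda/r$, where $\lambda=K/\sqrt n=\Lambda L$. If $c_1$ is small enough, then

$$\frac{BL}{2\log\Lambda}\le r\le\frac{c_0L}2,\quad\Lambda\le\beta\le\Lambda^2\le n^{0.09},\quad\beta^r\le n^{2B},\quad\beta^{m+s}\le n. \tag{4.6}$$

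Let $f=1_{\{y\}}-1_{\{y'\}}$, so that $R=N_y-N_{y'}=\sum_if(S_i)$. Consider sequences $(i_1,\ldots,i_r)$ of rows, with repeats allowed. Call a sequence *tame* if every regular set of rows appearing in it is good. Put
$$Z=\sum_{\text{tame}}f(S_{i_1})\cdots f(S_{i_r}).$$

*Step 1: the mean of $Z$.* Fix a tame sequence. Let $W$ be its set of entries, and let $U$ be a maximal regular subset of $W$, of size $u$. Then $U$ is good and $W\subset\bar U$. By (3.9b), a given $U$ arises from at most $(Mr)^r$ sequences.

Call a row of $U$ *free* if it is outside the core, occurs only once in the sequence, and is not $i^*$ for any $i\in W\setminus U$. At most $m+r-u$ rows of $U$ are not free.

Let $\nu_i$ be the number of occurrences of $i$. By Fourier inversion,
$$E\prod_lf(S_{i_l})=\int_{[0,1]^W}\prod_{i\in W}\widehat{f^{\nu_i}}(\xi_i)\;Ee\Big(\sum_i\xi_iS_i\Big)\,d\xi.$$
Each transform has absolute value at most 2. Also, $|\hat f(x)|\le2\pi n^{0.3}\|qx\|$.

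Suppose $\mathcal E(\xi)\le L^3$. For each $i\in W\setminus U$, subtract from $\xi$ the real multiple of the short relation on $F\cup\{i,i^*\}$ which makes coordinate $i$ vanish. The result $\xi'$ is supported on $U$, and agrees with $\xi$ at the free rows. Furthermore, $\xi'(t)=\xi(t)$ off at most $rn^{0.95}$ columns. So $\|\xi'(t)\|\le n^{-0.45}$ off at most $n^{0.99}$ columns.

But $U$ is not resonant. Hence all but at most $s$ of the free rows have $\|q\xi_i\|<n^{-0.4}$, and these rows have $|\hat f(\xi_i)|\le n^{-0.09}\le1/\beta$. Put $j=\max(0,2u-r-m-s)$. Using (4.1) and $\Gamma(W)\le\Gamma(U)$,
$$\Big|E\prod_lf(S_{i_l})\Big|\le2^r\big\{\beta^{-j}\Gamma(U)+\exp(-4\kappa L^3)\big\}.$$

The second term contributes at most 1 when summed over all $K^r$ sequences. For the first, use (4.4). Note that $(C\lambda)^u/u!\le e^{Cr}\beta^u$ and $u-j\le(r+m+s)/2$. Therefore

$$|EZ|\le C^rr^r\beta^{(r+m+s)/2}. \tag{4.7}$$

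*Step 2: comparing $Z$ with $R^r$.* Let $\mathcal U=\{i:S_i\in\{y,y'\}\}$. Let $Y$ be the number of regular subsets of $\mathcal U$ with at most $2r$ rows. Let $Y'$ be the number of these which are not good. Since $P(U\subset\mathcal U)\le2^{|U|}\Gamma(U)$, lemma (4.4) gives

$$EY\le C^r\beta^{2r},\qquad EY'\le C^r\beta^{2r}n^{-A}\le n^{-6}. \tag{4.8}$$

If $Y'=0$, every sequence from $\mathcal U$ is tame, and $Z=R^r$. We claim that if $Y'\ge1$, then

$$|Z|\le C^rr^r\big(\beta^{2r}Y'+\beta^{-2r}Y\big). \tag{4.9}$$

This is immediate if $|\mathcal U|\le2\beta^2r$, because $|Z|\le|\mathcal U|^r$. Suppose then that $|\mathcal U|>2\beta^2r$. As in step 1, $|Z|$ is at most $(Mr)^r$ times the number of regular $U\subset\mathcal U$ with $|U|\le r$.

At most $4^rY'$ of these $U$ lie in a set counted by $Y'$. Any other $U$ can be enlarged inside $\mathcal U$, one row at a time, for $r$ steps. Every regular set met on the way is good. So each step offers at least $|\mathcal U|-2Mr\ge\beta^2r$ choices. Such a $U$ therefore lies in at least $(\beta^2r)^r/r!\ge\beta^{2r}$ of the sets counted by $Y$. Each of those sets has at most $4^r$ subsets, so there are at most $4^r\beta^{-2r}Y$ such $U$. This proves (4.9).

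*Step 3: the tail bound.* By (4.6), $\beta^{4r}\le n^A$. So (4.8) and (4.9) give $E\{|Z|;Y'\ge1\}\le C^rr^r$. Together with (4.7) and (4.6), this yields
$$E\{R^r;Y'=0\}\le n^2(r\lambda)^{r/2}.$$
Since $r$ is even, Markov's inequality and (4.8) give
$$P\{|R|>n^{8/r}\sqrt{r\lambda}\}\le2n^{-6}.$$
Finally, $n^{8/r}\le\Lambda^{16/B}\le\Lambda^\epsilon$, and $\sqrt{r\lambda}\le\Lambda^{1/2}L$. □

*Proof of theorem (1.7).* The design is now arbitrary, with $\theta\le1$. Small $n$ can be absorbed into $C$. Let $w=\lfloor n^{0.3}\rfloor$, and smooth the counts along progressions with difference $q$:
$$\bar N_j=\sum_{|v|<w}\frac1w\Big(1-\frac{|v|}w\Big)N_{j+qv}.$$

We first compare $N$ with $\bar N$. Put $\Lambda=\min(1/\theta,n^{c_1})$ and $K=\Lambda\sqrt n\,L$, so $K\le k/D$. Greedy coloring splits the design into at most $D$ separated designs. Split these further into pieces with at most $K$ rows. This takes at most $D+2k/K\le3k/K$ pieces.

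Consider one piece. By Chebyshev's inequality, all its sums are within $n^2$ of $n\mu$, except with probability $Cn^{-2}$. Apply (4.5) to the $O(n^{2.3})$ relevant pairs $y,y'$. Except with probability $Cn^{-2}$, the piece contributes at most $C\Lambda^{1/2+\epsilon}L$ to $\max_j|N_j-\bar N_j|$. It never contributes more than $K\le n$. Adding the expectations over the pieces,

$$\frac{\sqrt n}kE\max_j|N_j-\bar N_j|\le C\Lambda^{-1/2+\epsilon}\le C(\theta^{1/2-\epsilon}+n^{-c}). \tag{4.10}$$

We turn to $\bar N$. For $|x|\le\frac12$, put $\zeta(x)=\sum_i\{e(xS_i)-Ee(xS_i)\}$ and $z=|\varphi(x)|^2$. Then

$$E|\zeta(x)|^2=\sum_{i,i'}\big(z^{\,n-|I_i\cap I_{i'}|}-z^n\big)\le kD+Ck^2\rho\,nx^2\exp(-cnx^2). \tag{4.11}$$

Indeed, at most $kD$ pairs overlap in more than $(1-\delta)n$ columns. Every other pair contributes at most $z^{\delta n}|I_i\cap I_{i'}|(1-z)$, and $cx^2\le1-z\le Cx^2$.

The Fourier transform $\omega$ of the smoothing weights satisfies $0\le\omega\le1$ and $\int_{-1/2}^{1/2}\omega=1/w$. So

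$$E\max_j|\bar N_j-E\bar N_j|\le\int_{-1/2}^{1/2}\omega(x)E|\zeta(x)|\,dx\le\frac{\sqrt{kD}}w+\frac{Ck\sqrt\rho}{\sqrt n}. \tag{4.12}$$

The first term is at most $k\sqrt\theta/\sqrt n$. By Fourier inversion and (4.1),

$$p_j\le C/\sqrt n,\qquad|p_j-p_{j'}|\le C|j-j'|/n. \tag{4.13}$$

Hence $|E\bar N_j-kp_j|\le Ckn^{-0.7}$. With (4.10) and (4.12), this proves (a).

For (b), put the extra factor $\min(2,2\pi\eta\sqrt n|x|)$ into the integral in (4.12), and use $\rho\le1$ and (4.13). This gives
$$E\max_{|j-j'|\le\eta\sqrt n}|\bar N_j-\bar N_{j'}|\le2\sqrt{kD}/w+Ck\eta/\sqrt n.$$
Now apply (4.10). □

*Proof of corollary (1.8).* Sufficiency follows from (1.7a). Conversely, suppose $\Delta\to0$ in probability. For any $b>0$, Chebyshev's inequality gives
$$\sum_j(p_j-N_j/k)^+\le(2b+1)\Delta+\sigma^2/b^2.$$
So $\sum_j|N_j/k-p_j|\to0$ in probability. Take $x=1/(2\pi\sigma\sqrt n)$. Then $\zeta(x)/k$ is bounded and tends to 0 in probability, so $E|\zeta(x)|^2/k^2\to0$. By the identity in (4.11), this quantity is at least $\rho\,z^n\,n\log(1/z)$. Since $z^n\to1/e$, it follows that $\rho\to0$. □

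*Proof of corollary (1.9).* If $\theta\le1$, use (1.7a), (4.13) and $\rho\le1$. Otherwise, add sums on new, disjoint sets of columns until $k=\lceil D\sqrt n\log n\rceil$. This leaves $D$ unchanged and can only increase the counts. □

## 5. The Assumptions.

**(5.1) Example.** Take $k/D$ independent sums with a third moment, and list each one $D$ times. Then $\rho=D/k$, and $\Delta$ is the same as for the $k/D$ independent sums. By Freedman (1977), $\Delta$ does not tend to 0 when $\theta$ stays bounded away from 0.

Now let $k/D$ be about $\sqrt n\log^4n$. By theorem (1.8) of Diaconis and Freedman (1980), $\Delta$ is at least of order $\sqrt\theta$ with high probability. Both $\sqrt\rho$ and $n^{-c}$ are negligible here. So the exponent in (1.7a) cannot exceed $\frac12$.

**(5.2) Example.** The sums may be built from very few independent variables. Let $Q\ge16$, and let $d\ge2\log_2k$ divide $n$. Let $Y_{l,a}$, for $l\le d$ and $a\le Q$, be sums over disjoint blocks of $n/d$ columns. A word $(a_1,\ldots,a_d)$ defines the sum $\sum_lY_{l,a_l}$.

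Choose $k$ words independently at random. Two of them agree in more than $d/2$ places with probability at most $2^dQ^{-d/2}\le k^{-2}$. Also $E\rho\le1/Q+1/k$. So some choice is separated with $\delta=\frac12$, and has $\rho\le3(1/Q+1/k)$.

Take $k$ about $Q^2\sqrt n\log n$ and $d$ of order $\log n$, with $Q\to\infty$ slowly. Corollary (1.8) gives $\Delta\to0$. The covariance matrix has rank $O(Q\log n)$, while a central cell holds the order of $Q^2\log n$ sums.

**(5.3) Example.** Pairwise independence cannot replace the additive structure. Let $\ell$ be an odd prime between $\sigma\sqrt n/2$ and $\sigma\sqrt n$, and let $\nu$ be a nonsquare modulo $\ell$. Choose $B_0,B_1,B_2$ independently and uniformly modulo $\ell$. For $i=(a,b)\in\mathbb F_\ell^2$, let $U_i\in\{0,\ldots,\ell-1\}$ be the residue of
$$a^2-\nu b^2+B_1a+B_2b+B_0.$$
The $U_i$ are uniform and pairwise independent. Completing the squares shows that one residue, uniformly distributed, occurs exactly once.

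Let the $V_i$ be independent and uniform on $[0,1]$, and independent of the $U_i$. Apply the quantile function of $(p_j)$ to $(U_i+V_i)/\ell$. This gives $k=\ell^2$ pairwise independent variables with law $(p_j)$, and $k$ is of order $n$.

For large $n$, we have $1/\ell>2\max p_j$. So the quantile interval of the exceptional residue contains a whole cell. With probability at least $\frac12-o(1)$, some cell between the quartiles therefore has count at most 1. Thus $\Delta$ does not tend to 0.

The lattice assumption can be exchanged for normality, and then the cells can be arbitrarily narrow.

**(5.4) Proposition.** *Let the $X_t$ be standard normal, and let $b$ be a positive integer. Define $N_j$ and $p_j$ from the integer parts $\lfloor bS_i\rfloor$. Keep $\rho$ and $D$ as before. Then (1.7) holds with $nb^2$ in place of $n$ in (1.3), (1.6) and (1.7).*

*Proof.* Write $bX_t$ as a sum of $b^2$ independent standard normals. This changes neither $\rho$ nor $D$, so we may take $b=1$.

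Condition on the fractional parts of the $X_t$. Then $\lfloor S_i\rfloor$ is $\sum_{t\in I_i}\lfloor X_t\rfloor$ plus a known integer. The $\lfloor X_t\rfloor$ are conditionally independent, and each takes the values $-1$ and $0$ with probabilities bounded away from zero. So (4.1) holds for the $\lfloor S_i\rfloor$, with a suitable $\kappa$. The proofs of (4.5), (4.10) and (4.13) used only (4.1) and Chebyshev's inequality, and they remain valid.

It remains to check (4.12). For $n^{-0.45}\le|x|\le\frac12$, inequality (4.1) gives $E|\zeta(x)|^2\le kD+k^2\exp(-cn^{0.1})$. For smaller $|x|$, replacing $\lfloor S_i\rfloor$ by $S_i$ changes $\zeta(x)$ by at most $4\pi k|x|$, and (4.11) holds for the unrounded sums. These changes add $O(kn^{-0.9})$ to (4.12), and to its analogue in part (b). That is absorbed by the term $n^{-c}$. □

In (5.4), the variables $S_i/\sqrt n$ form a Gaussian random projection of the scaled binary vectors $1_{I_i}/\sqrt n$. The cell width is $\tau=1/(b\sqrt n)$. For separated data with $\rho\to0$, the histogram of the projection thus converges uniformly to the normal density, in probability, whenever $\tau\to0$ and $k\tau/\log(1/\tau)\to\infty$.
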